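\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Aging in Mean-Field Two-Layer Neural Networks:\\ The Log-Sobolev Constant Grows Like the Training Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Huang and Yu proved that noisy gradient descent on an infinitely wide two-layer network with a cubic or quartic regularizer converges linearly, by bounding uniformly in time the log-Sobolev constants $\nu_t$ of the Gibbs measures met along the trajectory. We ask how $\nu_t$ actually depends on $t$ when the noise level $\lambda$ is small. If the landscape has one dominant barrier, we prove that after a burn-in time $t_0$, and at most times until training ends, $\nu_t$ equals $\nu_{t_0}+t$ up to powers of $\lambda$, although all three quantities are exponentially large in $1/\lambda$. With no condition on the landscape, we prove that at most times the network can move only if one of its barriers has height $\lambda\log t$. For ReLU or softplus classification of nearly orthonormal inputs we find the whole limiting trajectory on exponential time scales, for initializations that include Gaussian ones. There the loss is an explicit function of $\lambda\log t$. The main tool is a slow-motion estimate for convex mean-field objectives that requires only a Lipschitz activation.
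\end{abstract}

\section{Introduction}
Noisy gradient descent on an infinitely wide two-layer network is a gradient flow of a convex functional of the law $\rho_t$ of the neurons. Its convergence is usually proved through the Gibbs measure $\tilde\rho_t$ of the potential that a neuron feels at time $t$. If $\tilde\rho_t$ satisfies a logarithmic Sobolev inequality (LSI) with constant $\nu_t$, the optimality gap decays at that moment at rate at least of order $\lambda/\nu_t$, where $\lambda$ is the noise level. Known general bounds on $\nu_t$ are exponential in $1/\lambda$, and they are used as constants of the problem.

However, $\nu_t$ is produced by the training itself. Suppose too many neurons sit in one well. When some of them escape, the others must grow to represent the same function, and under a superquadratic regularizer larger neurons sit in a deeper well. Every escape thus delays the next one. This paper turns that feedback into a law for $\nu_t$.

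\subsection{Related Works}
\textbf{Convergence Rates in the Mean-Field Regime.} Convergence without a rate goes back to \cite{MMN,HRSS}, and linear convergence under a uniform LSI to \cite{Chizat,NWS}. Zhang, Huang and Yu \cite{ZHY} allow unbounded output weights by using regularizers of at least cubic growth. They stress that only the constants $\nu_t$ along the trajectory matter, and then bound them from above uniformly in $t$. Later work sharpens the very end of training: near the optimum one may use the log-Sobolev constant \cite{WMC}, or even the Poincar\'e constant \cite{WC}, of the limit. These are upper bounds on the training time, and they leave the following question open.
\begin{center}
\emph{How does the log-Sobolev constant $\nu_t$ evolve during training,\\ and does it measure the time that training really takes?}
\end{center}

\textbf{Metastability.} For a fixed potential, the exponential order of the spectral gap is given by the critical depth \cite{HKS}, with sharp prefactors for Morse potentials in \cite{BEGK,MS}. For McKean--Vlasov diffusions, \cite{HIP,AT} study the first exit of one particle from a stable region. The idea that a nonlinear system can tune its own barrier to the time scale of observation is due to others. It appears in the work of Freidlin and Koralov \cite{FK} on quasilinear equations, and in the work closest to ours, by Herrmann, Niethammer and Vel\'azquez \cite{HNV}, on a one-dimensional double-well Fokker--Planck equation driven by a constraint. Physicists speak of \emph{aging} when the relaxation time of a system is comparable to its age \cite{Bouchaud}. Compared with \cite{HNV}:
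\begin{itemize}
\item our potential lives in any dimension, is only locally Lipschitz, may have infinitely many wells, and changes through a feedback that may be infinite-dimensional;
\item we identify the relaxation time up to powers of $\lambda$, over the whole range of exponential time scales.
\end{itemize}
The proof borrows the energy viewpoint on slow motion of Otto and Reznikoff \cite{OR}, and the use of elliptic equations to build test functions from \cite{BEGK,ET}.

\subsection{Contribution}
\begin{itemize}
\item For every data distribution, we show that the network stays frozen while its age lies in a gap between the relaxation times of its current landscape (Theorems \ref{freeze} and \ref{resonance}).
\item When one barrier dominates, we prove the aging law $\nu_t\asymp\nu_{t_0}+t$. It yields a converse to the LSI method: if $\nu_t$ grows by more than a power of $1/\lambda$ after the burn-in, then its supremum is the true training time (Theorem \ref{aging}).
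\item We show that this growth does occur from Gaussian initializations, for every regularizer $\beta|\theta|^p$ with $p>2$, and we compute the limiting trajectory (Theorem \ref{example}).
\end{itemize}
We know of no earlier two-sided estimate of $\nu_t$ along a mean-field training trajectory.

\subsection{Notations}
Let $n=d+1$, let $|\cdot|$ be the Euclidean norm and $\|\cdot\|_1$ the $L^1(\R^n)$ norm. Constants $C,c>0$ do not depend on $\lambda$ or $t$. We write $A\lesssim B$ if $A\le\lambda^{-\kappa}B$ for all small $\lambda$, with an exponent $\kappa$ that depends only on $d$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. How small $\lambda$ must be depends only on $d$, $r$, $\rho_0$ and the constants in the hypotheses. The \emph{logarithmic measure} of a set of times $S$ is $\int_S dt/t$. For comparison, $[e^{s/\lambda},e^{s'/\lambda}]$ has logarithmic measure $(s'-s)/\lambda$.

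\section{Problem Setup}
We use the model of \cite{ZHY}. A neuron is $\theta=(u,w)\in\R\times\R^d$, and a law $\rho$ of neurons computes $f(x,\rho)=\int u\,h(w,x)\,d\rho$. With $\E$ the expectation over the data $(x,y)$, set
\[
F(\rho)=\E\,\phi(f(x,\rho),y)+\int r\,d\rho,\qquad Q(\rho)=F(\rho)+\lambda\int\rho\log\rho,\qquad Q_*=\inf Q .
\]
The residual and the potential of $\rho$ are
\[
\xi_\rho=\phi_1'(f(x,\rho),y),\qquad U(\theta,\rho)=\E[\xi_\rho\, u\,h(w,x)]+r(\theta).
\]

\subsection{Assumptions}
\begin{assumption}\label{a1}
The loss $\phi\ge0$ is convex in its first argument, with $L$-Lipschitz derivative $\phi_1'$, and $\E\phi(0,y)\le L$.
\end{assumption}
\begin{assumption}
For every $x$, the function $h(\cdot,x)$ is $L$-Lipschitz and $|h(0,x)|\le L$.
\end{assumption}
\begin{assumption}\label{a3}
The regularizer $r\ge0$ is convex and $C^1$, its gradient grows at most polynomially, and $r(\theta)/|\theta|^2\to\infty$ as $|\theta|\to\infty$. The initial law $\rho_0$ does not depend on $\lambda$, and has finite entropy and moments of all orders.
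\end{assumption}
These are in force throughout. They cover the losses and activations of \cite{ZHY} and its cubic and quartic regularizers, as well as the square loss and ReLU.

\subsection{The Training Dynamics and Its Dissipation}
Let $\rho_t$ be the law at time $t$ of any weak solution, with locally bounded second moment, of
\begin{equation}\label{sde}
d\theta_t=-\nabla U_t(\theta_t)\,dt+\sqrt{2\lambda}\,dB_t,\qquad U_t=U(\cdot,\rho_t).
\end{equation}
The drift is dissipative and of polynomial growth, hence square integrable for $\rho_t\,dt$ on bounded time intervals. So the Fisher information is locally integrable in time \cite[Section 7.4]{BKRS}, and the chain rule \cite{AGS} gives the usual identity
\begin{equation}\label{energy}
Q(\rho_t)-Q(\rho_{t'})=\int_t^{t'}I,\qquad I(t)=\int|\nabla U_t+\lambda\nabla\log\rho_t|^2\rho_t .
\end{equation}
Let $\tilde\rho_t\propto e^{-U_t/\lambda}$, and let $\nu_t$ be the best constant in $\mathrm{Ent}_{\tilde\rho_t}(\varphi^2)\le\nu_t\int|\nabla\varphi|^2d\tilde\rho_t$. As in \cite{Chizat,NWS,ZHY}, convexity of $F$ gives
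\begin{equation}\label{PL}
Q(\rho_t)-Q_*\le\lambda\KL(\rho_t\|\tilde\rho_t)\le\frac{\nu_t}{4\lambda}I(t).
\end{equation}
Define the \emph{training time} $T=\inf\{t:Q(\rho_t)-Q_*\le e^{-1/\lambda}\}$. Integrating \eqref{PL} with \eqref{energy} yields, for small $\lambda$,
\begin{equation}\label{budget}
\int_0^T\frac{dt}{\nu_t}\le\lambda^{-2}.
\end{equation}
Thus $\nu_t$ is rarely much smaller than $t$ before time $T$. The work is to show that it cannot run ahead of $t$.

\section{Aging of the Log-Sobolev Constant}
\subsection{Barriers and Relaxation Times}
Let $H(\theta,\theta')$ be the infimum, over paths from $\theta$ to $\theta'$, of the maximum of a potential $U$ along the path. For $k\ge1$ define
\begin{equation}\label{ck}
c_k(U)=\inf_{\theta_1,\dots,\theta_k}\ \sup_\theta\ \min_{i\le k}\,\big[H(\theta,\theta_i)-U(\theta)\big],\qquad \tau_k(t)=e^{c_k(U_t)/\lambda}.
\end{equation}
So $c_k$ is the climb needed to reach one of $k$ well-chosen points from anywhere. We call $c_1\ge c_2\ge\cdots$ the barriers and $\tau_1\ge\tau_2\ge\cdots$ the relaxation times. The first barrier is the critical depth of \cite{HKS}, and the next statement is a version of their estimate.

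\begin{proposition}[Proved in Appendix \ref{appA}]\label{static}
Uniformly in $t\ge0$, we have $\nu_t\asymp\tau_1(t)$.
\end{proposition}

\subsection{Slow Motion in an Arbitrary Landscape}
The hypothesis of our main estimate concerns one instant, while its conclusion can last for an exponentially long time.

\begin{theorem}[Proved in Appendix \ref{appB}]\label{freeze}
There is $\kappa=\kappa(d)$ such that the following holds for small $\lambda$. If $k\ge1$ and $t\ge0$ satisfy
\[
\tau_{k+1}(t)\Big(I(t)+\frac1{\tau_k(t)}\Big)\le\lambda^\kappa,
\]
then for all $t'\in[t,\,t+\lambda^\kappa\tau_k(t)]$,
\[
\|\rho_{t'}-\rho_t\|_1+\big(Q(\rho_t)-Q(\rho_{t'})\big)+\sup_{j\ge1}|c_j(U_{t'})-c_j(U_t)|\le\lambda^2 .
\]
\end{theorem}

It implies that learning at age $t$ requires a barrier of height $\lambda\log t+O(\lambda\log\frac1\lambda)$.

\begin{theorem}[Proved in Appendix \ref{appC}]\label{resonance}
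For small $\lambda$, every $t\ge1$ outside a set of logarithmic measure at most $\lambda$ satisfies
\[
\sup_{t\le t'\le2t}\|\rho_{t'}-\rho_t\|_1\le\lambda^2\qquad\text{or}\qquad\tau_k(t)\asymp t\ \text{ for some }k\ge1.
\]
\end{theorem}

\subsection{The Aging Law}
The log-Sobolev constant sees only the first barrier, so we now ask that this barrier stand apart from the others.

\begin{assumption}\label{single}
There are constants $0\le a<b$ such that $c_2(U_t)\le a$ and $c_1(U_t)\ge b$ for all $t\ge0$ and all small $\lambda$.
\end{assumption}

\begin{theorem}[Proved in Appendix \ref{appC}]\label{aging}
Under Assumption \ref{single}, fix $s_0\in(a,b)$ and put $t_0=e^{s_0/\lambda}$. Then for small $\lambda$:
\begin{enumerate}
\item[(i)] $\nu_t\lesssim\nu_{t_0}+t$ for all $t\ge t_0$;
\item[(ii)] $\nu_t\asymp\nu_{t_0}+t$ for all $t\in[t_0,T]$ outside a set of logarithmic measure at most $\lambda$;
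\item[(iii)] $\sup_{t\ge t_0}\nu_t\asymp\nu_{t_0}+T$.
\end{enumerate}
\end{theorem}

Assumption \ref{single} allows any number of shallower wells. Section \ref{sec4} verifies it for a class of data sets and all initializations. For general data it holds near the optimum as soon as the two highest barriers there are not tied.

\begin{proposition}[Proved in Appendix \ref{appC}]\label{local}
All minimizers of $F$ have the same potential $U_*$. If $c_2(U_*)<c_1(U_*)$, there is $\eps>0$ such that Assumption \ref{single} holds whenever $F(\rho_0)\le\min F+\eps$.
\end{proposition}

\section{The Training Curve for Nearly Orthonormal Inputs}\label{sec4}
Take the logistic loss $\phi(f,y)=\log(1+e^{-yf})$ and $N\le d$ equally weighted examples $(x_j,y_j)$. The classes $P_\pm=\{j:y_j=\pm1\}$ have sizes $1\le N_+<N_-$. Let $h(w,x)=\sigma(w\cdot x)$ with $\sigma$ $1$-Lipschitz, let $(e_j)$ be the standard basis, and suppose
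\begin{equation}\label{near}
|x_j-e_j|\le\eps,\qquad|\sigma(z)-z_+|+|z|\,|\sigma'(z)-1_{z>0}|\le\eps .
\end{equation}
Both ReLU and the softplus $\eps\log(1+e^{z/\eps})$ qualify. Orthonormal inputs are known to produce two clusters of neurons under noiseless training \cite{BPF}. The regularizer is
\[
r(\theta)=\beta|\theta|^p=\psi(|\theta|^2/2),\qquad\psi(m)=\beta(2m)^{p/2},\qquad p>2,\ \beta>0.
\]

For $q\in[0,1]$ put $q_+=q$ and $q_-=1-q$, and let $m_\pm(q)>0$ be the unique roots of
\begin{equation}\label{roots}
\psi'(m_\pm)=\frac{\sqrt{N_\pm}}{N\big(1+\exp(q_\pm m_\pm/\sqrt{N_\pm})\big)} .
\end{equation}
Define a network with a fraction $q$ of positive neurons, and the depth of their well, by
\[
\theta_\pm(q)=\sqrt{m_\pm(q)}\,\Big(\pm1,\sum_{j\in P_\pm}\frac{e_j}{\sqrt{N_\pm}}\Big),\qquad
\mu_q=\sum_\pm q_\pm\delta_{\theta_\pm(q)},\qquad D(q)=\frac{p-2}2\,r(\theta_+(q)).
\]
Let $V(q)$ be the value of $F(\mu_q)$ for $\eps=0$. The functions $m_+$ and $D$ are continuous and strictly decreasing, and $m_-$ is continuous and strictly increasing. Put
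\[
q_*=\min\{q:m_+(q)\le m_-(q)\},\qquad s_*=D(q_*).
\]
At $\bar q=\sqrt{N_+}/(\sqrt{N_+}+\sqrt{N_-})$ the two ratios $q_\pm/\sqrt{N_\pm}$ agree, so $m_+<m_-$ there and $q_*<\bar q$. Finally, let $v^\pm=\sum_{j\in P_\pm}(w_j)_+e_j$ and
\[
q_0=\rho_0(\Gamma),\qquad\Gamma=\{\theta:u>|v^-|,\ v^+\ne0\}.
\]

\begin{theorem}[Proved in Appendix \ref{appD}]\label{example}
The function $V$ has the unique minimizer $q_*$. Suppose $q_0>q_*$ and let $\delta>0$. If $\eps$ and $\lambda$ are small enough, then $|Q_*-V(q_*)|\le\delta$, and for all $s\ge D(q_0)+\delta$, with $t=e^{s/\lambda}$ and $q=D^{-1}(\min(s,s_*))$,
\[
\big|\lambda\log\nu_t-\min(s,s_*)\big|+W_2(\rho_t,\mu_q)+|Q(\rho_t)-V(q)|\le\delta .
\]
\end{theorem}

\begin{remark}
Throughout the nonempty window $D(q_0)<\lambda\log t<s_*$, the optimality gap is of order one and depends on time only through $\lambda\log t$. The positive neurons have norm
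\[
\Big(\frac{2\lambda\log t}{(p-2)\beta}\Big)^{1/p}+o(1),
\]
which involves neither the data nor the initialization. By \eqref{budget}, the training time is $T=e^{(s_*+o(1))/\lambda}$.
\end{remark}

\begin{remark}
Take $\rho_0=\mathcal N(0,1)\otimes\mathcal N(0,\varsigma^2I_d)$. Then $q_0\to\frac12(1-2^{-N_+})$ as $\varsigma\to0$. If $N_+\ge2$ and $N_-\ge3N_+$, this limit is at least $3/8>\bar q$. So one small fixed $\varsigma$ gives $q_0>q_*$ for all $\beta>0$ and $p>2$. The standard Gaussian $\varsigma=1$ works for all large $\beta$, because then $q_*=0$.
\end{remark}

\section{Conclusion}
With one dominant barrier, the time-dependent log-Sobolev constant of \cite{ZHY} keeps its value after the burn-in until the elapsed time catches up with it, and then follows the elapsed time until training ends. Linear convergence is therefore compatible with a loss that falls as a function of $\log t$ for an exponentially long period. Several questions remain.
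\begin{itemize}
\item Our estimates lose powers of $\lambda$ that depend on $d$. We have not determined the exact asymptotics of $\nu_t/t$, nor whether the exceptional times in Theorem \ref{aging}(ii) can occur.
\item When several barriers are comparable, Theorem \ref{resonance} applies, but it does not say which one follows the clock.
\item We treat infinite width and continuous time. Finite networks and discrete steps are not covered.
\end{itemize}

\appendix
\section{Preliminaries and Proof of Proposition \ref{static}}\label{appA}

\textbf{Uniform bounds.} We have $Q(\rho_t)\le Q(\rho_0)\le C$, and $\int\rho\log\rho\ge-\int|\theta|^2\rho-C$ for every density. Since $r$ is superquadratic, the second moment of $\rho_t$, its loss, and $\int_0^\infty I$ are at most $C$. As $|\phi_1'|^2\le2L\phi$, also $\|\xi_{\rho_t}\|\le C$, where $\|\cdot\|$ is the $L^2$ norm over the data. Hence every $U=U_t$ satisfies
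\[
|U-r|\le C(1+|\theta|^2),\qquad|\nabla U-\nabla r|\le C(1+|\theta|).
\]
By convexity $\theta\cdot\nabla r\ge r-r(0)$. So there is a fixed closed ball $K$, centered at $0$ and of radius at least $1$, such that
\begin{equation}\label{diss}
\theta\cdot\nabla U\ge2|\theta|^2+n\quad\text{outside }K .
\end{equation}
By It\^o's formula, all moments of $\rho_t$ are then bounded uniformly in $t$ and $\lambda\le1$. Fix $R$ such that $U\ge\max_KU+\osc_KU+1$ for $|\theta|\ge R$, and let $\B=\bar B(0,R+1)$. The potentials are uniformly bounded and uniformly Lipschitz on a neighborhood of $\B$.

Write $\Dir(\varphi)=\int|\nabla\varphi|^2e^{-U/\lambda}$. Integration by parts gives
\[
\int(\theta\cdot\nabla U-\lambda n)\varphi^2e^{-U/\lambda}=2\lambda\int\varphi\,\theta\cdot\nabla\varphi\,e^{-U/\lambda}\le\int|\theta|^2\varphi^2e^{-U/\lambda}+\lambda^2\Dir(\varphi)
\]
for compactly supported $\varphi$. By \eqref{diss} and approximation, for all $\varphi\in L^2(e^{-U/\lambda})$,
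\begin{equation}\label{tail}
\int_{K^c}|\theta|^2\varphi^2e^{-U/\lambda}\le C\int_K\varphi^2e^{-U/\lambda}+\lambda^2\Dir(\varphi).
\end{equation}

\textbf{Barriers.} Concatenating paths shows $H(\theta,\theta'')\le\max(H(\theta,\theta'),H(\theta',\theta''))$. It follows that the infimum defining $c_1$ is attained at any global minimizer of $U$. By \eqref{diss}, $U$ decreases as a point outside $K$ moves radially to $K$. So all points and paths in \eqref{ck} may be restricted to $K$, where $H$ is Lipschitz. Consequently the extrema in \eqref{ck} are attained, $c_1\le\osc_KU$, $c_k\to0$ as $k\to\infty$, and
\begin{equation}\label{lip}
|c_k(U)-c_k(U')|\le2\sup_K|U-U'| .
\end{equation}

\textbf{Convexity.} A convex function $\phi$ with $L$-Lipschitz derivative satisfies
\begin{equation}\label{coco}
\phi(f')\ge\phi(f)+\phi'(f)(f'-f)+\tfrac1{2L}\big(\phi'(f')-\phi'(f)\big)^2 .
\end{equation}
Apply this at the midpoint $(\rho+\rho')/2$, and use Pinsker's inequality for the entropy term. This gives
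\begin{equation}\label{mid}
L^{-1}\|\xi_\rho-\xi_{\rho'}\|^2+\lambda\|\rho-\rho'\|_1^2\le4\big(Q(\rho)+Q(\rho')-2Q_*\big),
\end{equation}
and the same holds for $\lambda=0$ with $F$ in place of $Q$. Note also that $\sup_\B|U(\cdot,\rho)-U(\cdot,\rho')|\le C\|\xi_\rho-\xi_{\rho'}\|$.

Let $\langle\varphi\rangle_\theta$ denote the Lebesgue average of $\varphi$ over $B(\theta,\lambda)$.

\begin{lemma}\label{chain}
Let $\theta,\theta'\in\B$ and $l=H(\theta,\theta')$. These points are joined by a chain of at most $C\lambda^{-n}$ points of $\B\cap\{U\le l+\lambda\}$ with steps of length at most $\lambda$, and
\[
\int_{B(\theta,\lambda)}(\varphi-\langle\varphi\rangle_{\theta'})^2\lesssim e^{l/\lambda}\Dir(\varphi).
\]
\end{lemma}
\begin{proof}
Take a path in $\B\cap\{U\le l+\lambda\}$ and a grid of cubes of diameter $\lambda/2$. Among the cubes met by the path, choose a shortest sequence of adjacent ones from $\theta$ to $\theta'$, and pick a point of the path in each. On the ball of radius $2\lambda$ around each point of the chain we have $U\le l+C\lambda$, so the integral of $|\nabla\varphi|^2$ over it is at most $Ce^{l/\lambda}\Dir(\varphi)$. Apply the Poincar\'e inequality on these balls and add up the differences of consecutive averages.
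\end{proof}

\begin{proof}[Proof of Proposition \ref{static}]
Let $C_P$ be the Poincar\'e constant of $\tilde\rho\propto e^{-U/\lambda}$, and let $\theta_1$ minimize $U$. Cover $K$ by $C\lambda^{-n}$ balls of radius $\lambda$. Since $H(\theta,\theta_1)\le U(\theta)+c_1$, Lemma \ref{chain} gives $\int_K(\varphi-\langle\varphi\rangle_{\theta_1})^2e^{-U/\lambda}\lesssim e^{c_1/\lambda}\Dir(\varphi)$. By \eqref{tail} the same holds over $\R^n$. Thus $C_P\lesssim e^{c_1/\lambda}$.

Conversely, choose $\theta_2\in K$ with $E:=H(\theta_2,\theta_1)=U(\theta_2)+c_1$. Suppose $c_1\ge C\lambda$ with $C$ large. Let $\Omega$ be the component of $\{U<E\}$ containing $\theta_2$, and $\varphi=\min(1,\operatorname{dist}(\cdot,\Omega^c)/\lambda)$. Then $\Dir(\varphi)\lesssim e^{-E/\lambda}$, while $\varphi=1$ on $B(\theta_2,\lambda)$ and $\varphi=0$ on $B(\theta_1,\lambda)$. So $C_P\gtrsim e^{c_1/\lambda}$. If $c_1<C\lambda$, test with a coordinate function and use $\tilde\rho\gtrsim1$ on $B(\theta_1,\lambda)$ to get $C_P\gtrsim1$. In both cases $\nu\ge2C_P\gtrsim e^{c_1/\lambda}$.

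It remains to bound $\nu$ by $C_P$. Let $\rho=\varphi^2e^{-U/\lambda}$ be a probability density and $I=4\lambda^2\Dir(\varphi)$. By \eqref{tail}, $\int|\theta|^2\rho\le C(1+I)$. Put $r_1=r+|\theta|^2/2$ and $\gamma\propto e^{-r_1/\lambda}$. The Bakry--\'Emery criterion gives
\[
\lambda\KL(\rho\|\gamma)\le\tfrac12\int|\nabla r_1+\lambda\nabla\log\rho|^2\rho\le C(1+I).
\]
Since $\lambda|\log(\gamma/\tilde\rho)|\le C(1+|\theta|^2)$, we get $\lambda\KL(\rho\|\tilde\rho)\le C(1+I)$. This is a defective LSI with constant $C\lambda$ and defect $C/\lambda$. By Rothaus' lemma \cite[Section 5.1]{BGL}, $\nu\le C\lambda+(C/\lambda+2)C_P$.
\end{proof}

\section{Proof of Theorem \ref{freeze}}\label{appB}
We measure the mass of a valley with a test function. The pointwise bound on its current $J$ is what makes it usable after the potential has moved.

\begin{lemma}\label{test}
Let $\Omega\subset B(0,R)$ be a component of $\{U<E\}$ with $B(\theta_0,3\lambda)\subset\Omega$. There is a Lipschitz function $\chi:\R^n\to[0,1]$, vanishing outside $\Omega$, such that $J=e^{(E-U)/\lambda}\nabla\chi$ satisfies:
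\begin{enumerate}
\item[(a)] $|J|\lesssim1$ almost everywhere;
\item[(b)] $\int J\cdot\nabla z\lesssim\langle z\rangle_{\theta_0}$ for all $0\le z\in W^{1,1}_{\rm loc}$;
\item[(c)] $1-\chi(\theta)\lesssim e^{(H(\theta,\theta_0)-E)/\lambda}$ for $\theta\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega'=\{\theta:\operatorname{dist}(\theta,\Omega^c)>\lambda\}$ and $A=e^{(E-U)/\lambda}$, and let $\zeta$ be the uniform probability density on $B(\theta_0,\lambda)$. Then $A\ge1$ on $\Omega$, $A\le C$ within distance $\lambda$ of $\partial\Omega'$, and $A$ varies by a bounded factor on balls of radius $\lambda$. Let $v\in H^1_0(\Omega')$, extended by zero, solve
\[
-\nabla\cdot(A\nabla v)=\zeta,\qquad\text{that is,}\qquad-\Delta v+\lambda^{-1}\nabla U\cdot\nabla v=\zeta/A .
\]
Stampacchia's maximum estimate, which uses only the lower bound on $A$, gives $0\le v\le C\sup\zeta\lesssim1$. Testing the equation with $g=\min(1,\operatorname{dist}(\cdot,\R^n\setminus\Omega')/\lambda)$ and with $v$ gives
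\[
1=\Big(\int A\nabla v\cdot\nabla g\Big)^2\le\int\zeta v\ \int A|\nabla g|^2\lesssim\sup v .
\]

After rescaling space by $\lambda$, the equation is a Laplace equation with bounded drift. The interior estimates \cite[Chapters 8 and 9]{GT} therefore give $v\in C^1(\Omega')$ and, for $B=B(\theta,\varrho)\subset\Omega'$ with $\varrho\le\lambda$ and any constant $\alpha$,
\begin{equation}\label{interior}
|\nabla v(\theta)|^2\le\frac{C}{\varrho^{2}|B|}\int_B(v-\alpha)^2+C\varrho^2\sup_B(\zeta/A)^2 .
\end{equation}
Every point of $\partial\Omega'$ is touched from outside by a ball of radius $\lambda$, centered at a nearest point of $\Omega^c$. The usual exterior-sphere barrier gives $v\lesssim\operatorname{dist}(\cdot,\partial\Omega')$. Then \eqref{interior} with $\alpha=0$ gives $|\nabla v|\lesssim1$. In particular $M=\sup A|\nabla v|$ is finite, and $A|\nabla v|\lesssim1$ within distance $\lambda$ of $\partial\Omega'$.

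At any other $\theta\in\Omega'$ take $B=B(\theta,\lambda)$. Testing with $\min((v-\inf_Bv)_+,\osc_Bv)$ shows
\[
\int_BA|\nabla v|^2\le\osc_Bv\le C\lambda M/A(\theta).
\]
With \eqref{interior} and the Poincar\'e inequality on $B$, this gives $(A|\nabla v|)^2(\theta)\lesssim M+1$. Hence $M^2\lesssim M+1$, so $M\lesssim1$. This proves (a) for $\chi=v/\sup v$.

For (b), take $z$ smooth, test with $z\min(1,v/\epsilon)$, drop the nonnegative term containing $|\nabla v|^2$, and let $\epsilon\to0$. This gives $\int A\nabla v\cdot\nabla z\le\int\zeta z$, which extends to $W^{1,1}_{\rm loc}$ by (a).

For (c), the maximum principle shows that $\chi=1$ somewhere in $\bar B(\theta_0,\lambda)$. Integrate (a) from that point to $\theta_0$, and then along the chain of Lemma \ref{chain} to $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{freeze}]
In this proof write $U=U_t$, $\rho=\rho_t$, $a=c_{k+1}(U)$, $b=c_k(U)$, and
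\[
\omega=e^{a/\lambda}I(t)+e^{(a-b)/\lambda}+e^{-1/\lambda}\le2\lambda^\kappa .
\]
In particular $I(t)\le1$ and $b-a\ge\kappa\lambda\log(1/\lambda)$. We fix $\kappa$ at the end. The exponents hidden in $\lesssim$ do not depend on it.

\emph{Step 1: valleys.} Take optimal points $\theta_0',\dots,\theta_k'\in K$ for $c_{k+1}$. The compact sets $\{\theta\in K:H(\theta,\theta_i')\le U(\theta)+a\}$ cover $K$. Let $\theta_i$ minimize $U$ on the $i$-th set. Make the sets disjoint, and assign each point outside $K$ to the set of its radial projection. We obtain a partition $(X_i)$ of $\R^n$ with
\begin{equation}\label{Xi}
U(\theta_i)\le U(\theta),\qquad H(\theta,\theta_i)\le U(\theta)+a\qquad(\theta\in X_i).
\end{equation}
Put $E_i=U(\theta_i)+b$, and let $i\ne j$. Deleting $\theta_i$ and sending $X_i$ to $\theta_j$ shows that $b\le\max(a,H(\theta_i,\theta_j)-U(\theta_i))$. Therefore $H(\theta_i,\theta_j)\ge\max(E_i,E_j)$.

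So the valleys $\Omega_i=\{\theta:H(\theta,\theta_i)<E_i\}$ are disjoint. Each is a component of $\{U<E_i\}$, lies in $B(0,R)$ and contains $B(\theta_i,3\lambda)$. In particular $k\lesssim1$. Moreover
\begin{equation}\label{sym}
U\ge E_i-a\quad\text{on the symmetric difference }\Omega_i\triangle X_i .
\end{equation}
On $X_i\setminus\Omega_i$ this follows from \eqref{Xi}. If $\theta\in\Omega_i\cap X_j$ with $j\ne i$, then $H(\theta_i,\theta_j)\ge E_i$ forces $H(\theta,\theta_j)\ge E_i$, and \eqref{Xi} applies again.

\emph{Step 2: $\rho$ is at equilibrium inside each valley.} Let $\varphi=\sqrt\rho\,e^{U/2\lambda}$, so that $4\lambda^2\Dir(\varphi)=I(t)$, and let $\varphi_i=\langle\varphi\rangle_{\theta_i}$. Since $\rho$ has mass one, $\varphi_i^2\lesssim e^{U(\theta_i)/\lambda}$. Cover $X_i\cap\B$ by $C\lambda^{-n}$ balls of radius $\lambda$ centered in it. Lemma \ref{chain} and \eqref{Xi} give
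\[
\int_{X_i\cap\B}(\varphi-\varphi_i)^2e^{-U/\lambda}\lesssim e^{a/\lambda}I(t)\le\omega .
\]
Also $\varphi_i^2e^{-U/\lambda}\lesssim\omega$ on $\Omega_i\triangle X_i$ by \eqref{sym}, and on $\{|\theta|\ge R\}$ by the choice of $R$. Thus $\rho(R\le|\theta|\le R+1)\lesssim\omega$. Applying \eqref{tail} to $\varphi\cdot\min(1,(|\theta|-R)_+)$ gives $\rho(\B^c)\lesssim\omega$. Altogether,
\[
\hat\pi=e^{-U/\lambda}\Big(e^{(\min U-1)/\lambda}+\sum_i\varphi_i^21_{\Omega_i}\Big)\qquad\text{satisfies}\qquad\int(\sqrt\rho-\sqrt{\hat\pi})^2\lesssim\omega .
\]
For large $\kappa$ the mass of $\hat\pi$ lies in $[1/2,2]$, and its normalization $\pi$ satisfies
\begin{equation}\label{pi}
\|\rho-\pi\|_1\lesssim\omega^{1/2},\qquad\pi\lesssim e^{(U(\theta_i)-U)/\lambda}\ \text{ on }\Omega_i,\qquad\pi\Big(\R^n\setminus\bigcup_i\Omega_i\Big)\le Ce^{-1/\lambda}.
\end{equation}
The moment bounds and $I(t)\le1$ give $\int|\nabla\sqrt\rho|^2\le C\lambda^{-2}$. By the Gagliardo--Nirenberg inequality,
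\begin{equation}\label{GN}
\int\rho^{1+2/n}\le C\lambda^{-2}.
\end{equation}
Since $-\log\pi\le(|U|+C)/\lambda$, it follows that $\int\rho\log_+^2(\rho/\pi)\lesssim1$. By Cauchy--Schwarz,
\begin{equation}\label{KL0}
\KL(\rho\|\pi)\le\int(\rho-\pi)_+\Big(1+\log_+\frac\rho\pi\Big)\lesssim\omega^{1/4}.
\end{equation}

\emph{Step 3: the potential moves only if mass leaves a valley.} For $t'\ge t$ put
\[
G(t')=Q(\rho)-Q(\rho_{t'})=\int_t^{t'}I,\qquad\delta(t')=\sup_\B|U_{t'}-U| .
\]
Both are continuous. By construction, $U+\lambda\log\pi$ is a constant plus $\sum_i\alpha_i1_{\Omega_i}$, with $0\le\alpha_i\le C$. Hence the linearized objective $\int U\rho'+\lambda\int\rho'\log\rho'$ equals $\lambda\KL(\rho'\|\pi)+\sum_i\alpha_i\rho'(\Omega_i)$ up to a constant. With \eqref{coco} this yields
\begin{equation}\label{convex}
G(t')+c\,\delta(t')^2+\lambda\KL(\rho_{t'}\|\pi)\le\lambda\KL(\rho\|\pi)+\sum_i\alpha_i\big(\rho(\Omega_i)-\rho_{t'}(\Omega_i)\big).
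\end{equation}

\emph{Step 4: mass leaves slowly unless the potential moves.} Let $\chi_i$ and $J_i$ be given by Lemma \ref{test} for $\Omega_i$ and $\theta_i$. On $\Omega_i$ we have $(1-\chi_i)\pi\lesssim\omega$. This follows from \eqref{pi}, using (c) and \eqref{Xi} on $X_i$, and \eqref{sym} off $X_i$. Since $\chi_i\le1_{\Omega_i}$,
\begin{equation}\label{start}
\rho(\Omega_i)-\int\chi_i\rho\lesssim\omega^{1/2},\qquad\rho_{t'}(\Omega_i)\ge\int\chi_i\rho_{t'} .
\end{equation}
Suppose that $\delta\le\bar\delta\le\lambda$ on $[t,t']$. For almost every $\varsigma\in[t,t']$, put $\Phi=\sqrt{\rho_\varsigma}\,e^{U_\varsigma/2\lambda}\in H^1_{\rm loc}$. The Fokker--Planck equation gives
\[
-\frac d{d\varsigma}\int\chi_i\rho_\varsigma=\lambda e^{-E_i/\lambda}\int e^{(U-U_\varsigma)/\lambda}J_i\cdot\nabla(\Phi^2).
\]
Write $e^{(U-U_\varsigma)/\lambda}=1+O(\bar\delta/\lambda)$. Using (b) for the first part and (a) for the second,
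\[
-\frac d{d\varsigma}\int\chi_i\rho_\varsigma\lesssim e^{-E_i/\lambda}\langle\Phi^2\rangle_{\theta_i}+\bar\delta\,e^{-E_i/\lambda}\int_{\Omega_i}\big(\Phi^2+|\nabla\Phi|^2\big).
\]
As $\rho_\varsigma$ has mass one, $e^{-E_i/\lambda}\langle\Phi^2\rangle_{\theta_i}\lesssim e^{-b/\lambda}$. On the connected set $\Omega_i$ we have $U_\varsigma\le E_i+\lambda$. This gives $e^{-E_i/\lambda}\int_{\Omega_i}|\nabla\Phi|^2\lesssim I(\varsigma)$, and Lemma \ref{chain} for $U_\varsigma$ gives $e^{-E_i/\lambda}\int_{\Omega_i}\Phi^2\lesssim I(\varsigma)+e^{-b/\lambda}$. Therefore
\begin{equation}\label{flux}
-\frac d{d\varsigma}\int\chi_i\rho_\varsigma\lesssim e^{-b/\lambda}+\bar\delta\,I(\varsigma).
\end{equation}

\emph{Step 5: closing the loop.} Integrate \eqref{flux}, and insert the result with \eqref{KL0} and \eqref{start} into \eqref{convex}. For some $\kappa_1=\kappa_1(d)\ge3$, as long as $\delta\le\bar\delta$,
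\[
G+c\delta^2+\lambda\KL(\rho_{t'}\|\pi)\le\lambda^{-\kappa_1}\Big(\omega^{1/4}+(t'-t)e^{-b/\lambda}+\bar\delta G\Big).
\]
Choose $\bar\delta=\lambda^{\kappa_1+1}$ and $\kappa\ge12\kappa_1+16$. The last term is absorbed on the left. For $t'-t\le\lambda^\kappa e^{b/\lambda}$ we get
\[
\tfrac12G+c\delta^2+\lambda\KL(\rho_{t'}\|\pi)\le\lambda^{2\kappa_1+3}.
\]
This forces $\delta<\bar\delta$ for small $\lambda$, so by continuity the bound holds on the whole interval. Pinsker's inequality at times $t$ and $t'$, together with \eqref{lip}, finishes the proof.
\end{proof}

\section{Proofs of Theorems \ref{resonance} and \ref{aging} and Proposition \ref{local}}\label{appC}

\begin{proof}[Proof of Theorem \ref{resonance}]
The set $\{t\ge1:tI(t)>\lambda^{-2}\}$ has logarithmic measure at most $\lambda^2\int I\le\lambda$. Take $t\ge1$ outside it and a large $\kappa'=\kappa'(d)\ge\kappa+3$. Suppose that no $\tau_k(t)$ lies in $[\lambda^{\kappa'}t,\lambda^{-\kappa'}t]$. Since $\tau_k(t)\to1$ as $k\to\infty$, there is a smallest $k\ge0$ with $\tau_{k+1}(t)<\lambda^{\kappa'}t$.

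If $k\ge1$, then $\tau_k(t)>\lambda^{-\kappa'}t$, so Theorem \ref{freeze} applies and covers $[t,2t]$. If $k=0$, then \eqref{PL} and Proposition \ref{static} give $Q(\rho_t)-Q_*\lesssim\lambda^{\kappa'}$. For $\kappa'$ large, \eqref{mid} then gives $\|\rho_{t'}-\rho_t\|_1\le\lambda^2$ for all $t'\ge t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{aging}]
Call $t$ \emph{quiet} if $I(t)\le1/(\lambda t_0)$. Since $\int I\le C$, every interval of length $t_0$ contains a quiet time. Since $a<s_0<b$, Theorem \ref{freeze} applies with $k=1$ at every quiet time, with $\omega$ exponentially small.

Choose a quiet $t_1\le t_0$. Given $t_j$ with $j\ge1$, put $\ell_j=\lambda^\kappa\tau_1(t_j)$, which is at least $2t_0$, and choose a quiet $t_{j+1}\in[t_j+\ell_j/2,t_j+\ell_j]$. Then $t_j\to\infty$, and Theorem \ref{freeze} gives
\[
\tfrac12\le\tau_1(t)/\tau_1(t_j)\le2\qquad(t_j\le t\le t_{j+1}).
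\]
On $[t_1,t_2]$, which contains $t_0$, we get $\nu_t\asymp\nu_{t_0}$. For $t\in[t_j,t_{j+1}]$ with $j\ge2$,
\[
\tau_1(t)\le4\tau_1(t_{j-1})=4\lambda^{-\kappa}\ell_{j-1}\le8\lambda^{-\kappa}t .
\]
With Proposition \ref{static}, this proves (i).

By \eqref{budget}, the set $\{t\le T:\nu_t<\lambda^3t\}$ has logarithmic measure at most $\lambda$. Outside it $\nu_t\gtrsim t$. Moreover $\nu_t\gtrsim\nu_{t_0}$ on $[t_0,t_2]$, while $t\ge\ell_1/2\gtrsim\nu_{t_0}$ for $t\ge t_2$. This proves (ii).

For (iii), \eqref{budget} gives $T\le t_0+\lambda^{-2}\sup_{t\ge t_0}\nu_t$, and $t_0\lesssim\nu_{t_0}$. Conversely, (i) bounds $\nu_t$ as required up to time $\max(t_0,T)$. After that time, \eqref{mid} and \eqref{lip} show that $c_1(U_t)$ changes by at most $Ce^{-1/2\lambda}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Since $r$ is superquadratic, $F$ is lower semicontinuous with compact sublevel sets for $W_2$, so minimizers exist. By \eqref{mid} with $\lambda=0$ they share one residual $\xi_*$. Along the flow $F(\rho_t)\le F(\rho_0)+C\lambda$, so $\|\xi_{\rho_t}-\xi_*\|^2\le8L\eps$ for small $\lambda$. The ball $K$ and the local bounds on the potentials depend on the trajectory only through a bound on $\|\xi_{\rho_t}\|$. Hence \eqref{lip} keeps $c_1(U_t)$ and $c_2(U_t)$ within $O(\sqrt\eps)$ of their values at $U_*$, with a constant independent of $\rho_0$.
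\end{proof}

\section{Proof of Theorem \ref{example}}\label{appD}
Here $o(1)$ refers to $(\eps,\lambda)\to0$. The constants of the previous appendices are uniform in $\eps\le1$. The potential is
\[
U_t=r-u\sum_jy_j\eta_j\,\sigma(w\cdot x_j),\qquad\eta_j=\frac1{N(1+e^{y_jf(x_j,\rho_t)})}\in[c,1],
\]
where the lower bound comes from the uniform second moment.

Solutions of \eqref{sde} exist even for ReLU. Each continuous path $\eta$ in $[0,1]^N$ defines a non-explosive diffusion by Girsanov's theorem, and hence a new path $\eta$. On bounded time intervals this map is continuous and has equicontinuous range, by Girsanov's theorem and the moment bounds. Schauder's theorem gives a fixed point.

\emph{Step 1: the landscape.} Let $U_t^0=r-u\sum_jy_j\eta_j(w_j)_+$. It differs from $U_t$ by $O(\eps)$ on bounded sets, and it satisfies \eqref{diss} after enlarging $K$. Put $\eta^\pm=\sum_{j\in P_\pm}\eta_je_j$ and $m=|\theta|^2/2$. On $\{\pm u\ge0\}$ we have $U_t^0\ge\psi(m)-|\eta^\pm|m$, with equality exactly on the ray through $(\pm1,\eta^\pm/|\eta^\pm|)$. So $U^0_t$ has a unique minimizer $\vartheta_\pm$ on this half-space, given by
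\begin{equation}\label{wells}
\vartheta_\pm=\sqrt{\hat m_\pm}\,\big(\pm1,\eta^\pm/|\eta^\pm|\big),\qquad\psi'(\hat m_\pm)=|\eta^\pm|,\qquad U_t^0(\vartheta_\pm)=-\tfrac{p-2}2\,r(\vartheta_\pm).
\end{equation}

Every point with $u\ge0$ is joined to $\vartheta_+$ by a path along which $U_t^0$ does not increase. First move $w$ linearly to $v^+$. Then rotate $w$ towards $\eta^+$ at fixed length. Then rotate $(u,|w|)$ to the diagonal at fixed length. Finally move along the ray, where $U_t^0$ is convex in $m$. The same holds for $u\le0$ and $\vartheta_-$, so $c_2(U_t^0)=0$.

Any path from $\vartheta_+$ to $\vartheta_-$ meets $\{u=0\}$, where $U_t^0\ge0$, and the path along the two rays has maximum $0$. By \eqref{lip},
\begin{equation}\label{c12}
c_2(U_t)=O(\eps),\qquad c_1(U_t)=\tfrac{p-2}2\min_\pm r(\vartheta_\pm)+O(\eps).
\end{equation}
So Assumption \ref{single} holds with a fixed $b>0$ and any $a\in(0,b)$, once $\eps$ is small.

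\emph{Step 2: positive neurons survive the burn-in.} Fix $q_1\in(q_*,q_0)$ with $D(q_1)<D(q_0)+\delta$. Consider the $C^{1,1}$ functions
\[
Z_1=|v^+|^2-\alpha|\theta|^2-\gamma,\qquad Z_2=u^2-|v^-|^2-\alpha|\theta|^2-\gamma,\qquad Z_3=\bar R^2-|\theta|^2,
\]
and the region $\mathcal R=\{u>0,\ Z_1,Z_2,Z_3>0\}$. For $\alpha\le1/4$ and $\gamma$ small and $\bar R$ large, we have $\rho_0(\mathcal R)\ge q_1$. On $\mathcal R$ we have $u|v^+|\ge\alpha|\theta|^2$ and $\gamma\le|\theta|^2\le\bar R^2$. For $i=1,2$, direct computation gives
\[
-\nabla U_t^0\cdot\nabla Z_i=(2-4\alpha)\,u\,\eta^+\!\cdot v^++4\alpha\,u\,\eta^-\!\cdot v^--2p\beta|\theta|^{p-2}(Z_i+\gamma).
\]
On $\mathcal R\cap\{Z_i\le\gamma\}$ this is at least $|\theta|^2(c\alpha-4p\beta\gamma|\theta|^{p-4})$. Since $p>2$, the quantity $\gamma|\theta|^{p-4}$ tends to $0$ uniformly on $\mathcal R$ as $\gamma\to0$. So for small $\gamma$ the expression is bounded below by a positive constant. For $i=3$ the same conclusion follows from \eqref{diss}.

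Replacing $U_t^0$ by $U_t$ changes these expressions by $O(\eps)$, by \eqref{near} and because $|\partial_{w_j}Z_i|\le C|w_j|$. The generator $\mathcal G_t$ of \eqref{sde} satisfies, for a constant $g>0$,
\[
\mathcal G_te^{-gZ_i/\lambda}=\frac g\lambda e^{-gZ_i/\lambda}\big(\nabla U_t\cdot\nabla Z_i+g|\nabla Z_i|^2-\lambda\Delta Z_i\big).
\]
Fix $g$ small. For small $\eps$ and $\lambda$, the right side is negative on $\mathcal R\cap\{Z_i\le\gamma\}$, and at most $C\lambda^{-1}e^{-g\gamma/\lambda}$ on the rest of $\mathcal R$. On $\partial\mathcal R$ some $Z_i$ vanishes. By the It\^o--Krylov formula, a neuron started at $\theta\in\mathcal R$ leaves $\mathcal R$ before time $t$ with probability at most
\[
\sum_ie^{-gZ_i(\theta)/\lambda}+Ct\lambda^{-1}e^{-g\gamma/\lambda}.
\]
Fix $0<s_0<\min(g\gamma,b,D(q_0))$, and let $a=s_0/2$ and $t_0=e^{s_0/\lambda}$. The continuous function $q(t)=\rho_t(u>0)$ then satisfies $q(t_0)\ge q_1-o(1)$.

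\emph{Step 3: after the burn-in, the network is close to some $\mu_q$.} We claim that, uniformly in $t\ge t_0$,
\begin{equation}\label{manifold}
W_2(\rho_t,\mu_{q(t)})=o(1),\quad Q(\rho_t)=V(q(t))+o(1),\quad c_1(U_t)=\tfrac{p-2}2\min_\pm\psi(m_\pm(q(t)))+o(1).
\end{equation}
By the proof of Theorem \ref{aging}, every $t\ge t_0$ lies in an interval on which Theorem \ref{freeze} applies from a quiet time. As the moments are bounded, it suffices to treat quiet times $t$.

By \eqref{pi}, all but $o(1)$ of the mass of $\rho_t$ lies at points $\theta\in\Omega_i$ with $U_t(\theta)\le U_t(\theta_i)+\sqrt\lambda$. By \eqref{Xi} and \eqref{sym}, $\theta_i$ minimizes $U_t$ on $\Omega_i$. From such a point $\theta$ with $\pm u\ge0$, follow the path of Step 1 to $\vartheta_\pm$. Along it $U_t$ rises by at most $O(\eps)$, so the path stays in $\Omega_i$. Hence $U_t(\vartheta_\pm)\ge U_t(\theta_i)$, and so $U_t^0(\theta)\le U_t^0(\vartheta_\pm)+o(1)$. By uniqueness of the minimizer and compactness of the range of $\eta$, we get $|\theta-\vartheta_\pm|=o(1)$.

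Any subsequential limit of $(\eta,\rho_t)$ therefore has $\rho=\sum_\pm q_\pm\delta_{\vartheta_\pm}$, with convergence of all moments. In the limit, the definition of $\eta_j$ reads
\[
N\eta_j\big(1+\exp(q_\pm\hat m_\pm\eta_j/|\eta^\pm|)\big)=1\qquad(j\in P_\pm).
\]
All $\eta_j$ in one class solve the same strictly monotone equation, so they are equal. Then \eqref{wells} becomes \eqref{roots}, and the limit is $\mu_q$. Finally, $\lambda\int\rho_t\log\rho_t\to0$ by \eqref{GN} and the moment bound. With \eqref{c12}, this proves \eqref{manifold}.

\emph{Step 4: the function $V$.} For $\eps=0$, the potential of $\mu_q$ is minimized on the two half-spaces at $\theta_\pm(q)$, by \eqref{roots} and \eqref{wells}. Convexity of $F$ therefore gives, for all $q,q'$,
\[
V(q')-V(q)\ge\tfrac{p-2}2\,(q'-q)\big(\psi(m_-(q))-\psi(m_+(q))\big).
\]
So the continuous function $V$ is strictly decreasing on $[0,q_*]$ and strictly increasing on $[q_*,1]$. Convolving $\mu_{q_*}$ with $\mathcal N(0,\lambda I_n)$ shows $Q_*\le V(q_*)+o(1)$. Since $Q(\rho_t)\to Q_*$ by \eqref{PL} and Proposition \ref{static}, \eqref{manifold} gives the reverse inequality.

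\emph{Step 5: the clock.} Let $t=e^{s/\lambda}$ with $D(q_0)+\delta\le s\le s_*-\delta'$, where $\delta'>0$ is arbitrary. We may assume $D(q_0)+\delta<s_*$, by decreasing $\delta$. By \eqref{manifold}, $c_1(U_{t'})=D(q(t'))+o(1)$ whenever $q(t')\ge q_*$. Step 2 then gives $c_1(U_{t_0})\le s+o(1)$, and Theorem \ref{aging}(i) gives $c_1(U_{t'})\le s+o(1)$ on $[t_0,t]$. Since $D(q_*)\ge s+\delta'$, the continuous function $q$ does not reach $q_*$ on this interval. Hence
\[
D(q(t))\le s+o(1).
\]

In particular $q(t)$ stays away from $q_*$, so the optimality gap is bounded below and $t<T$. By \eqref{budget}, there is $t'\in[t/2,t]$ with $\nu_{t'}\ge\lambda^3t$, which means $D(q(t'))\ge s-o(1)$. As $Q$ decreases in time and $V$ is strictly increasing on $[q_*,1]$, we have $q(t)\le q(t')+o(1)$. Thus $D(q(t))=s+o(1)$.

For $s\ge s_*-\delta'$, monotonicity of $Q$ gives $V(q(t))\le V(D^{-1}(s_*-\delta'))+o(1)$. By Step 4, $q(t)$ is then as close to $q_*$ as we wish if $\delta'$ is small. So $q(t)=D^{-1}(\min(s,s_*))+o(1)$ uniformly in $s\ge D(q_0)+\delta$. The theorem now follows from \eqref{manifold} and Proposition \ref{static}. \qed

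\end{document}
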